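# Information Cascades with Independent Noisy Databases

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bayesian agents with binary symmetric signals act in turn, after reading a record of earlier actions in which every entry is flipped with probability $\epsilon$. Le, Subramanian and Berry solved this model for a common database. There, extra noise can help, but long-run welfare never exceeds its noiseless value. We let the agents read, in rotation, $m$ independently corrupted databases. The case $m=\infty$ is their model with no common database, whose welfare they left undetermined.

Fix the signal quality and let $\delta=1-2\epsilon$. We prove that agent $n$ errs with probability at most $C\exp(-c\min\{n\delta^2,m,\delta^{-2}\})$, and that this exponent is tight up to a constant factor when $\min\{n,m\}\le e^{c/\delta^2}$. Hence, with no common database, long-run welfare tends to the full-information value as $\epsilon\to1/2$.

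Lower bounds that hold at every error rate show how far noise can go in this model. The best long-run error with $m$ databases is $e^{-\Theta(m)}$. With no common database, the best error for agent $n$ is $e^{-\Theta(\sqrt n)}$. With $m$ and $\epsilon$ tuned to a population of $N$ agents, the least expected number of mistakes is $\Theta(\log N)$.

**Index Terms**

Bayesian Learning, Information Cascades, Observation Errors, Error Exponents, Propagation of Chaos.

## I. Introduction

Suppose that customers decide one at a time whether to buy an item of unknown quality. Each has a private signal and can look up what earlier customers did. If the signals are of bounded strength, the record soon outweighs any one of them. An *information cascade* then begins, and with positive probability it settles on the wrong action [2]–[4].

Le, Subramanian and Berry [1] studied this setting when each action is misrecorded with probability $\epsilon$. They found that long-run welfare is not monotone in $\epsilon$, so that a platform can sometimes gain by adding noise. The gain is limited. For signal quality $p$, their formula [1, Theorem 2] gives a long-run error probability that is never below the noiseless value $(1-p)^2/(p^2+(1-p)^2)$. As $\epsilon\to1/2$ it tends to $1-p$, the error of an agent who observes nobody.

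That analysis needs a *common database*, in which everyone sees the same errors. Section VII of [1] considers errors drawn independently for each observer. It shows that cascades can then be interrupted, and it gives a Bayesian update whose cost is exponential in $n^2$. Welfare in that model is left open.

In this paper we show that removing the common database reverses the effect of heavy noise. When $\delta=1-2\epsilon$ is small, about $\delta^{-2}$ agents follow their signals before the record becomes persuasive. Their true actions identify the quality almost perfectly. A common database gives society one noisy reading of these actions. Independent databases give it many readings, and later agents pool them by watching one another.

### A. Contributions

We study $m$ independently corrupted databases, which the agents read in rotation. The two models of [1] are $m=1$ and $m=\infty$. Signals are binary and symmetric, the prior is uniform, and all agents are exactly Bayesian. Constants depend on $p$, which is fixed.

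First, we prove that the error probability of agent $n$ satisfies
$$e_n\le C\exp\big(-c\min\{n\delta^2,\;m,\;\delta^{-2}\}\big).$$
The three terms measure what one database can convey, the number of readings, and the number of signals revealed. With no common database, long-run welfare therefore approaches the full-information value as $\epsilon\to1/2$. We also find the exact limit of the welfare of agent $n\approx t/\delta^2$ as $\min\{m,\delta^{-2}\}\to\infty$.

Second, we prove lower bounds. The exponent above is tight up to a constant factor when $\min\{n,m\}\le e^{c/\delta^2}$. Moreover, at every error rate, $e_n\ge ce^{-Cm}$ for finite $m$, and $e_n\ge ce^{-C\sqrt n}$ for $m=\infty$. Suitable error rates attain both exponents up to constant factors.

Third, we return to the comparison in [1] between noise and "guinea pigs," agents who are denied all observations. With parameters tuned to the population size $N$, noise alone yields $O(\log N)$ expected mistakes, as guinea pigs do. No choice of $m$ and $\epsilon$ improves this order. To reach it, $\Theta(\log N)$ databases are necessary and sufficient.

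Section II gives the model, and Section III treats the Bayesian updates and their high-noise limit. Sections IV and V prove the upper and lower bounds. Section VI concerns guinea pigs, and Section VII concludes.

### B. Related work

We group earlier work by how it changes what the agents observe.

First, one can choose who observes whom. Sgroi [5] withholds the history from an initial group. Acemoglu et al. [6] obtain learning from bounded signals when occasional agents observe nobody, and Peres et al. [7] find the optimal rate for such schemes. Chen [8], who also corrects two statements in [6], and Sugano [9] construct deterministic networks on which agents with bounded signals learn. All of these give some agents a restricted view. In our model every agent sees every predecessor through the same memoryless channel.

Second, one can corrupt the record. Errors shared by all observers are studied in [1] and [10]. Zhao [11] allows a fresh garbling for each observer, which includes our channel for $m=\infty$, and characterizes when learning survives. That work assumes unbounded signals, for which agents already learn without noise. Shared and individually perceived noise are compared experimentally in [12].

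Third, Vives [13] and Amador and Weill [14] study a continuum of agents with Gaussian signals and continuous actions. The latter show that public and private observation lead to different learning dynamics. Our Theorem 1 is a binary-action counterpart of their differential equations for precision. The errors that we bound come from finite-population fluctuations, which vanish in such a limit.

Finally, our main estimate adapts the relative entropy hierarchy of Lacker [15], and its solution through a growing random set by Lacker, Yeung and Zhou [16]. We run the hierarchy under an arbitrary change of measure. We then obtain concentration by conditioning on the bad event, as in Marton's method [17].

## II. Model

The value of the item is $V\in\{+1,-1\}$, with both values equally likely. Agents $n=1,2,\dots$ choose in turn to buy ($A_n=+1$) or not ($A_n=-1$). Buying pays $V/2$ and not buying pays $0$. Agent $n$ has a signal $S_n\in\{\pm1\}$. Given $V$, the signals are independent and equal $V$ with probability $p\in(1/2,1)$.

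There are $m\in\{1,2,\dots\}\cup\{\infty\}$ databases. Database $d$ records the action of every agent $n$ as
$$O_n^d=A_nW_n^d .$$
The variables $W_n^d\in\{\pm1\}$ equal $-1$ with probability $\epsilon\in(0,1/2)$. They are independent of each other, of $V$ and of the signals. Write $\mathcal H_n^d=(O_1^d,\dots,O_n^d)$.

Agent $n$ reads database $d(n)$, where $d(n)\in\{1,\dots,m\}$ and $d(n)\equiv n \pmod m$. For $m=\infty$ we set $d(n)=n$. He observes only $S_n$ and $\mathcal H_{n-1}^{d(n)}$. The model is common knowledge. Each agent maximizes his expected payoff and, as in [1], follows his signal when indifferent.

Let $e_n=\mathbb P(A_n\ne V)$. The welfare of agent $n$ is $E[\pi_n]=(1-2e_n)/4$, so full information gives $1/4$. The *long-run error* is $\limsup_n e_n$. We use the notation
$$\theta=2p-1,\qquad \ell=\log\frac p{1-p},\qquad \delta=1-2\epsilon,\qquad K=\min\{m,\delta^{-2}\}.$$
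We write $P_+$ for probability given $V=+1$. The letters $c,C$ denote positive constants that depend only on $p$ and may change from line to line.

Relative entropy is denoted by $D(\cdot\|\cdot)$. Besides its chain rule, convexity and data processing, we use three standard facts [18], [19].

- Pinsker's inequality: $(E_\lambda f-E_\nu f)^2\le2D(\lambda\|\nu)$ whenever $|f|\le1$.
- The variational inequality: $E_\lambda f\le D(\lambda\|\nu)+\log E_\nu e^f$.
- The Bretagnolle–Huber inequality: any test between equally likely laws $\lambda$ and $\nu$ errs with probability at least $\frac14e^{-D(\lambda\|\nu)}$.

## III. Bayesian updates and the high-noise limit

### A. Bayesian updates

Let $\mu_n^d=E[V\mid\mathcal H_n^d]$.

**Definition 1.** *Agent $n$ is responsive if $|\mu_{n-1}^{d(n)}|\le\theta$. We write $I_n$ for the indicator of this event, and $w_n=E[I_n]$.*

By Bayes' rule, a responsive agent chooses $S_n$, and any other agent chooses the sign of $\mu_{n-1}^{d(n)}$. We write this rule as $A_n=\sigma_n(\mathcal H_{n-1}^{d(n)},S_n)$. It is defined on all histories, because each has positive probability.

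**Property 1.** *Replacing $V$ by $-V$ negates the signals, actions and entries in law. In particular, $e_n=P_+(A_n=-1)$ and $w_n=P_+(I_n=1)$.*

This follows by induction. Symmetry up to time $n-1$ makes $\sigma_n$ an odd function, which gives symmetry up to time $n$.

**Property 2.** *With $\mu=\mu_{n-1}^{d(n)}$,*
$$1-2e_n=E\max\{|\mu|,\theta\},\qquad w_n\le \frac{e_n}{1-p},\qquad E[1-\mu^2]\le\frac{4e_n}{1-\theta}.\tag{1}$$

The first two relations follow from the decision rule. The third follows from the first, because $\min\{1-|\mu|,1-\theta\}\ge(1-\theta)(1-\mu^2)/2$.

### B. Comparison with independent entries

We will not compute the rules $\sigma_n$. Instead, we compare each database with one whose entries are independent.

Let $\rho$ be the law of a signal under $P_+$. Define numbers $b_n\in[-1,1]$ and laws $q_n,Q_n$ recursively, starting from the empty history. The number $b_n$ is the mean of $\sigma_n$ under $Q_{n-1}\otimes\rho$. The law $q_n$ on $\{\pm1\}$ has mean $\delta b_n$, and $Q_n=q_1\otimes\dots\otimes q_n$.

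Fix a horizon $N$, and keep only the databases $d\le\min\{m,N\}$. Let $\tilde P$ be *any* law of the variables $S_n,W_n^d$ with $n\le N$. Actions and entries are still computed from these variables by the rules $\sigma_n$. For a set $J$ of databases, let $\mathcal H_n^J=(\mathcal H_n^d)_{d\in J}$, and put
$$\Delta=D(\tilde P\|P_+),\qquad h_J(n)=D\big(\text{law of }\mathcal H_n^J\text{ under }\tilde P\;\big\|\;Q_n^{\otimes J}\big).$$
By data processing, $h_J(n)$ is nondecreasing in both $J$ and $n$.

**Lemma 1.** *Let $T\ge1$, $K\ge2$ and $N\le T/\delta^2$. Let $U$ be a random index with $\mathbb P(U=d)\le u$ for every database $d$. Then, with $C_T=80Te^{12T}$,*
$$E\,h_{\{U\}}(N)\le 2u\Delta+C_T(1+\Delta)/K .\tag{2}$$

The proof is in Appendix A.

### C. Agent welfare

Let $\Phi$ be the standard normal distribution function. Set $g(0)=\theta$ and, for $v>0$,
$$g(v)=2p\,\Phi\Big(\sqrt v+\frac{\ell}{2\sqrt v}\Big)+2(1-p)\,\Phi\Big(\sqrt v-\frac{\ell}{2\sqrt v}\Big)-1 .$$
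An observer who has one private signal and an independent $\mathcal N(V\sqrt v,1)$ sample has Bayes error $(1-g(v))/2$. Hence $\theta\le g\le1$, and $g(v)\to1$ as $v\to\infty$. Also, $g$ is continuously differentiable on $[0,\infty)$. Let $v(t)$ solve
$$v'(t)=g(v(t))^2,\qquad v(0)=0 .$$
Then $v(t)\ge\theta^2t$, so $g(v(t))\to1$.

**Theorem 1.** *For each fixed $T\ge1$, as $K\to\infty$,*
$$\max_{n\le T/\delta^2}\big|E[\pi_n]-\tfrac14\,g(v(n\delta^2))\big|\to0
\quad\text{and}\quad
\max_{n\le T/\delta^2}\big|b_n-g(v(n\delta^2))\big|\to0 .$$

*Proof.* All $o(1)$ terms below are uniform in $n\le T/\delta^2$. Apply Lemma 1 with $\tilde P=P_+$, $N=n$ and $U=d(n)$. By Pinsker's inequality, the law under $P_+$ of the history seen by agent $n$ is within $o(1)$ of $Q_{n-1}$ in total variation. Thus $b_n=1-2e_n+o(1)$.

Since agent $n$ is Bayesian, $1-2e_n$ is the total variation distance between the laws of his information in the two states. By Property 1, this is within $o(1)$ of the distance between $Q_{n-1}\otimes\rho$ and its image under negation. The latter distance equals
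$$E_{Q_{n-1}\otimes\rho}\big(1-e^{-\Lambda-\ell S}\big)_+,\qquad 
\Lambda=\sum_{j<n}O_j\log\frac{1+\delta b_j}{1-\delta b_j}.\tag{3}$$

Put $v_n=\delta^2\sum_{j<n}b_j^2\le T$. The terms of $\Lambda$ are independent and of size $O(\delta)$. Their sum has mean $2v_n+o(1)$ and variance $4v_n+o(1)$. Along any sequence on which $v_n$ converges to some $v$, Lindeberg's theorem gives $\Lambda\Rightarrow\mathcal N(2v,4v)$. This is the law, given $V=+1$, of the log-likelihood ratio of the Gaussian sample above. The integrand in (3) is bounded and continuous, so (3) equals $g(v_n)+o(1)$.

We conclude that $b_n=g(v_n)+o(1)$, and therefore
$$v_{n+1}=v_n+\delta^2\big(g(v_n)^2+o(1)\big).$$
As $g^2$ is Lipschitz on bounded intervals, the discrete Gronwall inequality gives $v_n=v(n\delta^2)+o(1)$. Both claims follow. □

In this regime an agent loses only $o(1)$ by replacing his own Bayesian update with the sign of the weighted count
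$$\ell S_n+2\delta\sum_{j<n}g(v(j\delta^2))\,O_j^{d(n)} .$$
Indeed, by Theorem 1 the second term has the same Gaussian limit as $\Lambda$.

## IV. How much can noise help?

Theorem 1 covers only $O(\delta^{-2})$ agents, and it does not give exponentially small errors. To obtain these, we show that a large correct majority forms and then reproduces itself.

Let $R_n$ be the number of mistakes among the first $n$ agents. Fix $\eta=1/400$ and define
$$x(N)=P_+(R_N>\eta N).$$

### A. Formation of a correct majority

**Lemma 2.** *For each $t_*\ge1$ there are $T\ge t_*$ and $c_1,K_0>0$, depending only on $p$ and $t_*$, such that $x(\lceil T/\delta^2\rceil)\le e^{1-c_1K}$ whenever $K\ge K_0$.*

*Proof.* Choose $T\ge t_*$ with $\frac1T\int_0^Tg(v(t))\,dt>1-\eta/2$, and let $N=\lceil T/\delta^2\rceil$. By Theorem 1, $\frac1N\sum_{n\le N}b_n\ge1-\eta$ for large $K$.

We may assume that $x(N)>0$. Let $\tilde P$ be $P_+$ conditioned on $R_N>\eta N$. Then $\Delta=-\log x(N)$ and $\frac1N\sum_{n\le N}\tilde E A_n\le1-2\eta$.

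Let $\alpha_n$ be the expected relative entropy, with respect to $\rho$, of the law of $S_n$ under $\tilde P$ given all earlier signals and noise variables. The chain rule gives $\sum_n\alpha_n\le\Delta$. Pinsker's inequality applied to $\sigma_n$, followed by the chain rule and convexity, gives
$$(\tilde EA_n-b_n)^2\le2\big(h_{\{d(n)\}}(N)+\alpha_n\big).$$

We average over $n$ and apply Lemma 1, with $T+1$ in place of $T$. Here $U$ is the database of a uniformly chosen agent $n\le N$, so we may take $u=1/m+1/N\le2/K$. We obtain
$$\eta^2\le\frac1N\sum_{n\le N}(\tilde EA_n-b_n)^2\le\frac{2(C_{T+1}+5)(1+\Delta)}K .$$
Thus $\Delta\ge c_1K-1$ with $c_1=\eta^2/(2C_{T+1}+10)$. □

### B. Persistence of a correct majority

The constant in Lemma 1 grows exponentially in $T$, so later agents need a different argument.

**Lemma 3.** *There is an absolute constant $t_*\ge1$ with the following property. Suppose that $K\ge2$, $t=N\delta^2\ge t_*$ and $x(N)\le e^{-t/4}$. Then:*

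1. *$e_n\le2e^{-t/4}$ for every $n>N$.*
2. *$x(2N)\le x(N)+\exp(-\eta tK/160)$.*

The proof is in Appendix B. It uses the fact that, while mistakes are rare, a database is hard to distinguish from a noisy record of an error-free history. Such records are independent across databases.

### C. Error probabilities

**Theorem 2.** *For all $n$, $m$ and $\epsilon\in(0,1/2)$,*
$$e_n\le C\exp\big(-c\min\{n\delta^2,\;m,\;\delta^{-2}\}\big).\tag{4}$$

*Proof.* Take $t_*$ from Lemma 3, and $T,c_1,K_0$ from Lemma 2. Put
$$N_i=2^i\lceil T/\delta^2\rceil,\qquad t_i=N_i\delta^2\ge2^i,\qquad c_2=\tfrac12\min\{c_1,\eta/160\}.$$
Enlarge $K_0$ so that every $K\ge K_0$ satisfies $K\ge2$, $4c_2K\ge T+1$ and
$$e^{1-c_1K}+\sum_{j\ge0}e^{-\eta2^jK/160}\le e^{-c_2K}.$$
If $K<K_0$ or $n\le N_0$, the minimum in (4) is bounded, and (4) holds for large $C$. Assume otherwise.

We claim that every $i$ with $t_i\le4c_2K$ satisfies
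$$x(N_i)\le e^{1-c_1K}+\sum_{j<i}e^{-\eta2^jK/160}\le e^{-c_2K}\le e^{-t_i/4}.$$
For $i=0$ this is Lemma 2. The last inequality is the hypothesis of Lemma 3, whose part 2 gives the induction step.

Now take the largest $i$ with $N_i<n$ and $t_i\le4c_2K$. By maximality, $2t_i\ge\min\{n\delta^2,4c_2K\}$. Part 1 of Lemma 3 gives $e_n\le2e^{-t_i/4}$, which proves (4). □

For $m=\infty$ the long-run error is thus at most $C\exp(-c/(1-2\epsilon)^2)$. It tends to $0$ as $\epsilon\to1/2$, whereas for $m=1$ it tends to $1-p$.

## V. Limits on the gain from noise

### A. Information supplied by responsive agents

Only responsive agents add information to the databases. We bound how much each of them adds, and then how many of them there are.

**Lemma 4.** *For all $n$, $m$ and $\epsilon$, we have $e_n\ge c\exp\big(-CK\delta^2\sum_{j<n}w_j\big)$.*

*Proof.* Give agent $n$ the first $n-1$ entries of every database $d\le\min\{m,n\}$. This can only lower his error. We bound the relative entropy between the two states, one time step at a time.

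The entries before time $j$ determine $I_j$. If $I_j=0$, they also determine $A_j$, so the new entries have the same conditional law in both states.

If $I_j=1$, the new entries are noisy copies of $S_j$. By data processing they contribute at most $\theta\ell$. When $\delta^2\le1/2$, joint convexity also bounds their contribution by $m\delta\log\frac{1+\delta}{1-\delta}\le8m\delta^2$. Since $K\delta^2=\min\{m\delta^2,1\}$, the contribution is at most $CK\delta^2$ in all cases.

The signal $S_n$ adds $\theta\ell$. The total is therefore at most $\theta\ell+CK\delta^2\sum_{j<n}w_j$, and the Bretagnolle–Huber inequality completes the proof. □

**Lemma 5.** *For every $\epsilon\in(0,1/2)$:*

1. *If $m<\infty$, then $\sum_{j\ge1}w_j\le C\delta^{-2}(1+me^{-cK})$.*
2. *If $m=\infty$, then $\sum_{j\le n}w_j\le C(\delta^{-2}+\sqrt n)$ for every $n$.*

*Proof.* Let $n_1=\lceil K/\delta^2\rceil$. By (1) and (4),
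$$\sum_{j\le n_1}w_j\le C\sum_{j\ge1} e^{-cj\delta^2}\le C\delta^{-2},$$
and
$$E\big[1-(\mu_{j-1}^{d(j)})^2\big]\le Ce^{-cK}\qquad\text{for } j>n_1.\tag{5}$$
It remains to count the responsive agents after time $n_1$.

1) Fix a database $d$ and let $Z_j=\sqrt{1-(\mu_j^d)^2}$. By concavity, $Z_j$ is a supermartingale for the filtration generated by $\mathcal H_j^d$.

Suppose that $d(j)=d$, so that $\mathcal H_{j-1}^d$ determines $I_j$. On $\{I_j=1\}$ the next entry is $S_jW_j^d$. Given $V$, it is independent of the past and has mean $\theta\delta V$. On this event Bayes' rule gives
$$E[Z_j\mid\mathcal H_{j-1}^d]=Z_{j-1}\sqrt{1-\theta^2\delta^2},\qquad Z_{j-1}\ge\sqrt{1-\theta^2}.$$
Hence $EZ_{j-1}-EZ_j\ge c\delta^2w_j$ whenever $d(j)=d$.

Let $j'$ be the first reader of $d$ after time $n_1$. Telescoping, and then using (5) and Jensen's inequality, we get
$$\sum_{j>n_1:\,d(j)=d}w_j\le C\delta^{-2}EZ_{j'-1}\le C\delta^{-2}e^{-cK}.$$
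Summing over the $m$ databases proves part 1.

2) Add an independent database $0$ that nobody reads, and write $\mu_j=\mu_j^0$. Database $j$ is unread before time $j$, so $(V,\mathcal H_{j-1}^0)$ and $(V,\mathcal H_{j-1}^j)$ have the same law. By (1), $E[VA_j]=E\max\{|\mu_{j-1}|,\theta\}$. Therefore
$$E[(V-\mu_{j-1})A_j]=E(\theta-|\mu_{j-1}|)_++E\big[|\mu_{j-1}|-\mu_{j-1}A_j\big].$$

The last integrand is nonnegative. On $\{I_j=1\}$ we have $A_j=S_j$, which takes each value with probability at least $1-p$ given $V$ and all earlier entries. The last expectation is thus at least $(1-\theta)E[|\mu_{j-1}|I_j]$. Since $(\theta-z)_++(1-\theta)z\ge\theta(1-\theta)$ for $z\in[0,1]$, it follows that
$$E[(V-\mu_{j-1})A_j]\ge\theta(1-\theta)w_j .$$

On the other hand,
$$E[(\mu_j-\mu_{j-1})O_j^0]=E[(V-\mu_{j-1})O_j^0]=\delta\,E[(V-\mu_{j-1})A_j].$$
By the Cauchy–Schwarz inequality, $E(\mu_j-\mu_{j-1})^2\ge c\delta^2w_j^2$. Martingale increments are orthogonal, and here $K=\delta^{-2}$. So (5) gives
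$$\sum_{j>n_1}w_j^2\le C\delta^{-2}E[1-\mu_{n_1}^2]\le C\delta^{-2}e^{-c/\delta^2}\le C .$$
A second use of Cauchy–Schwarz gives $\sum_{n_1<j\le n}w_j\le C\sqrt n$. □

**Theorem 3.** *For all $n$ and $\epsilon\in(0,1/2)$:*

1. *For every $m$, $e_n\ge c\exp(-Cn\delta^2)$.*
2. *If $m<\infty$, then $e_n\ge c\exp\big(-CK(1+me^{-cK})\big)$.*
3. *If $m=\infty$, then $e_n\ge c\exp\big(-C(\delta^{-2}+\sqrt n)\big)$.*

*Proof.* Parts 2 and 3 follow from Lemmas 4 and 5. For $\delta^2>1/2$, part 1 follows from Lemma 4, because $K\delta^2\le1$ and $w_j\le1$.

Now let $\delta^2\le1/2$. In either state, an entry has conditional mean in $[-\delta,\delta]$ given the earlier entries of its database. The relative entropy between two such laws is at most their $\chi^2$-divergence, which is at most $4\delta^2/(1-\delta^2)\le8\delta^2$. So the information of agent $n$ has relative entropy at most $8n\delta^2+\theta\ell$ between the states, and the Bretagnolle–Huber inequality applies. □

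### B. The best error rate

**Theorem 4.**

1. *If $\min\{n,m\}\le e^{c/\delta^2}$, then, with $\kappa=\min\{n\delta^2,m,\delta^{-2}\}$,*
$$ce^{-C\kappa}\le e_n\le Ce^{-c\kappa}.$$
2. *Let $m<\infty$. Then $e_n\ge ce^{-Cm}$ for all $n$ and $\epsilon$. If $\delta^2\le1/m$, the long-run error is at most $Ce^{-cm}$.*
3. *Let $m=\infty$ and $n\ge2$. Then $e_n\ge ce^{-C\sqrt n}$ for all $\epsilon$. If $\delta=n^{-1/4}$, then $e_n\le Ce^{-c\sqrt n}$.*

*Proof.* All the upper bounds are cases of Theorem 2.

1) The behavior of the first $n$ agents is unchanged if $m$ is replaced by $\min\{m,n\}$. So is $\kappa$, because $n\delta^2\le n$. We may therefore assume that $m\le e^{c/\delta^2}$, with $c$ as in part 2 of Theorem 3. Then $me^{-cK}\le C$, whether $K=m$ or $K=\delta^{-2}$. Parts 1 and 2 of Theorem 3 now give the claim.

2) Since $K\le m$ and $Ke^{-cK}\le C$, we have $K(1+me^{-cK})\le Cm$. Apply part 2 of Theorem 3.

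3) Combine parts 1 and 3 of Theorem 3 with $\min\{n\delta^2,\delta^{-2}\}\le\sqrt n$. □

Thus a platform that can choose the error rate needs $\Theta(\log(1/\gamma))$ databases to bring the long-run error below $\gamma$, as $\gamma\to0$.

## VI. Noisy databases versus guinea pigs

Consider $N$ agents, and let $M_N=\sum_{n\le N}e_n$ be their expected number of mistakes. Their total welfare falls short of the full-information value by $M_N/2$.

With a noiseless record, $k$ guinea pigs [5] give $M_N\le(1-p)k+Ne^{-ck}$, since every later agent can follow their majority. This is $O(\log N)$ for a suitable $k$. Noise in a common database leaves $M_N$ linear in $N$. Independent databases close this gap.

**Proposition 1.** *There is a constant $B\ge1$, depending only on $p$, such that for $N\ge3$:*

1. *If $\delta^{-2}=B\log N$ and $m\ge B\log N$, then $M_N\le C\log N$.*
2. *For every $m$ and $\epsilon$, $M_N\ge c\log N$.*
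3. *For every finite $m$ and every $\epsilon$, $M_N\ge cNe^{-Cm}$. Hence $M_N=O(\log N)$ requires $m=\Omega(\log N)$.*

*Proof.* 1) Summing (4) gives $M_N\le C\delta^{-2}+CNe^{-cK}$. Take $B\ge1/c$.

2) By (1), $\sum_{j\le N}w_j\le M_N/(1-p)$. Since $K\delta^2\le1$, Lemma 4 gives $M_N\ge cNe^{-CM_N}$. Together with $M_N\ge e_1=1-p$, this implies $\log N\le CM_N$.

3) Sum the lower bound in part 2 of Theorem 4. □

## VII. Conclusions and future work

The small gain from noise found in [1] is a consequence of the errors being shared. With the same agents and the same binary symmetric channel, sufficiently many independent databases and sufficiently heavy noise bring long-run welfare arbitrarily close to its full-information value. We determined, up to constant factors, the best error exponent for a given number of databases and for a given agent with no common database. We also determined the order of the least expected number of mistakes in a given population.

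We have not optimized the constants, and those given by our proofs are far from practical. We have also not decided whether $e_n\to0$ for a *fixed* $\epsilon$ when $m=\infty$. In that case Theorem 4 shows that the error stays at $e^{-\Theta(\delta^{-2})}$ for $\delta^{-4}\le n\le e^{c/\delta^2}$, but it does not exclude a later decline.

## Appendix A: Proof of Lemma 1

Reveal the variables in the order $S_1,W_1^1,W_1^2,\dots,S_2,W_2^1,\dots$. For each variable, take the relative entropy of its conditional law under $\tilde P$, given all earlier variables, with respect to its law under $P_+$. Call the $\tilde P$-expectation of this quantity $\alpha_n$ for $S_n$, and $\beta_{n,d}$ for $W_n^d$. By the chain rule,
$$\Delta=\sum_n\alpha_n+\sum_{n,d}\beta_{n,d}.$$

*Step 1: adding one entry to each database in a set.* Fix a set $J$ of size $k\ge1$, and condition on $\mathcal H_{n-1}^J$. We compare three laws on $\{\pm1\}^J$.

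- $\lambda$ is the conditional law of $(O_n^d)_{d\in J}$ under $\tilde P$.
- $\lambda'$ is the law of $(AW^d)_{d\in J}$. Here $A$ and the $W^d$ are independent signs, $A$ has mean $\hat b=\tilde E[A_n\mid\mathcal H_{n-1}^J]$, and each $W^d$ has mean $\delta$.
- $\nu=q_n^{\otimes J}$.

The chain rule gives $h_J(n)-h_J(n-1)=\tilde E\,D(\lambda\|\nu)$. The variational inequality gives
$$D(\lambda\|\nu)=D(\lambda\|\lambda')+E_\lambda\log\frac{\lambda'}\nu\le2D(\lambda\|\lambda')+\log\sum_o\frac{\lambda'(o)^2}{\nu(o)} .\tag{6}$$

By data processing, $\tilde E\,D(\lambda\|\lambda')$ is at most the expected relative entropy of $(W_n^d)_{d\in J}$ given $(A_n,\mathcal H_{n-1}^J)$, with respect to the true noise law. The pair $(A_n,\mathcal H_{n-1}^J)$ is determined by the variables revealed up to and including $S_n$. So the chain rule and convexity give
$$\tilde E\,D(\lambda\|\lambda')\le\sum_{d\in J}\beta_{n,d}.$$

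For the last term of (6), let $A'$ be an independent copy of $A$. We have
$$\sum_{o=\pm1}\frac{(1+\delta Ao)(1+\delta A'o)}{2(1+\delta b_no)}=1+X,\qquad X=\frac{\delta^2(A-b_n)(A'-b_n)}{1-\delta^2b_n^2}.$$
Hence $\sum_o\lambda'(o)^2/\nu(o)=E(1+X)^k\le Ee^{kX}$. Since $K\ge2$, we have $\delta^2\le1/2$. Thus $|X|\le8\delta^2$ and $EX\le2\delta^2(\hat b-b_n)^2$. Hoeffding's lemma gives $\log Ee^{kX}\le kEX+32k^2\delta^4$. Writing $r=4k\delta^2$, we obtain
$$h_J(n)-h_J(n-1)\le2\sum_{d\in J}\beta_{n,d}+\frac r2\,\tilde E(\hat b-b_n)^2+2r^2 .\tag{7}$$

*Step 2: the hierarchy.* Put $J^+=J\cup\{d(n)\}$, and suppose that $d(n)\notin J$. Then $\hat b$ is the mean of $\sigma_n$ under the conditional law of $(\mathcal H_{n-1}^{d(n)},S_n)$ given $\mathcal H_{n-1}^J$, while $b_n$ is its mean under $Q_{n-1}\otimes\rho$. By Pinsker's inequality, the chain rule and convexity,
$$\tfrac12\tilde E(\hat b-b_n)^2\le h_{J^+}(n-1)-h_J(n-1)+\alpha_n .$$

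We insert this bound in (7) when $d(n)\notin J$ and $r\le1$. Otherwise we use $(\hat b-b_n)^2\le4$, noting that $2r\le2r^2$ if $r>1$ and that $h_J\le h_{J^+}$. With $\bar r=\min\{r,1\}$, every case gives
$$h_J(n)\le(1-\bar r)\,h_J(n-1)+\bar r\,h_{J^+}(n-1)+s_n(J),\tag{8}$$
where
$$s_n(J)=r\alpha_n+2\sum_{d\in J}\beta_{n,d}+4r^2+2r\,\mathbf 1\{d(n)\in J\}.$$

*Step 3: solving the hierarchy.* Define random sets backward in time. Start from $J_N=\{U\}$. Let $J_{n-1}=J_n\cup\{d(n)\}$ with probability $\min\{4\delta^2|J_n|,1\}$, and let $J_{n-1}=J_n$ otherwise. Since $h_J(0)=0$, iterating (8) yields
$$E\,h_{\{U\}}(N)\le\sum_{n\le N}E\,s_n(J_n).$$

All the sets $J_n$ lie in $J_0$. Moreover $E|J_{n-1}|^2\le(1+12\delta^2)E|J_n|^2$, so
$$E|J_0|\le E|J_0|^2\le M:=e^{12T}.$$
Each database has at most $L=N/m+1$ readers among the first $N$ agents, and $\delta^2L\le2T/K$. It follows that, for every $d$,
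$$\mathbb P(d\in J_0)\le u+4\delta^2LM\le u+8MT/K .$$
Also, at most $L|J_0|$ indices $n\le N$ satisfy $d(n)\in J_0$.

The four terms of $s_n$ therefore have total expectations at most
$$4\delta^2M\Delta,\qquad 2(u+8MT/K)\Delta,\qquad 64\delta^4NM,\qquad 8\delta^2LM .$$
Using $\delta^2\le1/K$ and $N\delta^2\le T$, their sum is at most $2u\Delta+20MT\Delta/K+80MT/K$. This proves (2). □

## Appendix B: Proof of Lemma 3

Throughout, we condition on $V=+1$.

1) For any database $d$, the sums $\sum_{j\le i}(O_j^d-\delta A_j)$ form a martingale. Each increment lies, conditionally, in an interval of length $2$. If $R_N\le\eta N$ and $\sum_{j\le N}O_j^d\le0$, then this martingale is at most $-\delta(1-2\eta)N$ at time $N$. The Azuma–Hoeffding inequality gives
$$P_+\Big(\sum_{j\le N}O_j^d\le0\Big)\le x(N)+e^{-(1-2\eta)^2t/2}\le2e^{-t/4}.$$
Any agent $n>N$ could follow the majority of his first $N$ entries. By Property 1 and optimality, $e_n\le2e^{-t/4}$.

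2) We consider the first $2N$ agents and put $r=2\eta N$.

*Step 1: a change of measure.* For a finite set $J$ of databases, define a modified system as follows. A database $d\in J$ records $W_n^d$ in place of $A_nW_n^d$ whenever $R_n\le r$. Everything else, including the rules $\sigma_n$, is unchanged. Let $P^J$ be the resulting law of the signals and entries.

The conditional laws of new entries under $P^J$ and $P_+$ differ only at times $n$ with $A_n=-1$ and $R_n\le r$. There are at most $r$ such times, and each is identified before its entries are drawn. At such a time, each of $|J|$ independent entries has mean $\delta$ instead of $-\delta$. In either direction, the likelihood ratio of one such entry has second moment
$$\chi=1+\frac{4\delta^2}{1-\delta^2}\le e^{8\delta^2}.$$

The squared likelihood ratio of the whole process, divided by $\chi$ raised to the number of altered entries so far, is a martingale of mean one. Hence the likelihood ratio has second moment at most $e^{8\delta^2|J|r}=e^{16\eta t|J|}$, in either direction. By Cauchy–Schwarz, every event $F$ determined by the actions satisfies
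$$P^J(F)\le e^{8\eta t|J|}P_+(F)^{1/2},\qquad P_+(F)\le e^{8\eta t|J|}P^J(F)^{1/2}.\tag{9}$$

Define
$$A_n^*=\sigma_n\big((W_j^{d(n)})_{j<n},S_n\big).$$
This is the action that agent $n$ would take if none of his predecessors had erred. In the modified system, $A_n=A_n^*$ whenever $d(n)\in J$ and $R_{n-1}\le r$. The families $(A_n^*)_{n:\,d(n)=d}$ are independent across databases $d$.

*Step 2: the actions $A_n^*$ are rarely wrong.* Call the agents $N<n\le2N$ the *block*. For $n$ in the block, let
$$F_n=\{A_n=-1\}\cup\{R_{2N}>r\}.$$
If $R_{2N}>r$, then either $R_N>\eta N$ or the block makes more than $\eta N$ mistakes. By part 1 and Markov's inequality,
$$P_+(F_n)\le2e^{-t/4}+x(N)+\frac2\eta e^{-t/4}\le\frac4\eta e^{-t/4}.$$
In the system modified on $J=\{d(n)\}$, the event $A_n^*=-1$ implies $F_n$. So (9) gives
$$\mathbb P(A_n^*=-1)\le y:=(4/\eta)^{1/2}e^{-t/8+8\eta t}.\tag{10}$$

*Step 3: many databases rarely fail together.* The block reads $m'=\min\{m,N\}$ databases, each at most $2N/m'$ times. Since $t\ge1$, we have $m'\ge K$. Let $X_d$ count the agents $n$ in the block with $d(n)=d$, $A_n=-1$ and $R_{n-1}\le r$. Call $d$ *bad* if $X_d>\eta N/(2m')$.

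Suppose that $R_N\le\eta N$ and $R_{2N}>r$. Counting mistakes up to and including the first time at which $R_n>r$ shows that $\sum_dX_d>\eta N$. Databases that are not bad contribute at most $\eta N/2$ in total, and each bad one contributes at most $2N/m'$. So at least $k=\lceil\eta m'/4\rceil$ databases are bad.

Fix a set $J$ of $k$ databases read by the block. In the system modified on $J$, each $X_d$ with $d\in J$ is at most the number of readers of $d$ in the block with $A_n^*=-1$. These numbers are independent. By (10) and Markov's inequality,
$$P^J(\text{every }d\in J\text{ is bad})\le(4y/\eta)^k .$$

There are $\binom{m'}k\le(4e/\eta)^k$ choices of $J$. A union bound and (9) now give
$$x(2N)-x(N)\le\Big[\frac{4e}\eta\Big(\frac{4y}\eta\Big)^{1/2}e^{8\eta t}\Big]^k
=\Big[e\,(4/\eta)^{7/4}\,e^{-(1/16-12\eta)t}\Big]^k .$$
Since $1/16-12\eta>1/40$, the bracket is at most $e^{-t/40}$ once $t$ exceeds an absolute constant $t_*$. As $k\ge\eta K/4$, the right side is then at most $\exp(-\eta tK/160)$. □
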